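# THE EFFECT OF MEMORY ON THE LOWER BOUNDS IN THE MULTIPLICATIVE PENALTY FUNCTION METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** In Imai's extension of the multiplicative penalty function method, a lower bound of the optimum value is updated by optimizing over the feasible affine combinations of the last $p$ dual solutions. We study the effect of $p$ when the penalty function is minimized exactly between updates. Consider the worst-case number of updates needed to reduce the error of the bound by a factor $e^{L}$, $L\ge1$, on problems with $m$ constraints. This number is $\Theta(mL)$ for $p=1$ and $O(\sqrt m\,L)$ for every $p\ge2$. Our main result is that, for $L$ bounded by any fixed power of $m$, it remains $\Theta(\sqrt m\,L)$ for all $p$ from 2 up to a constant fraction of $m$, the constants depending on the power. For $p\ge m$ it is $\Theta(\min\{m,\sqrt m\,L\})$. On a fixed problem, the order of convergence is at least the largest root of $\xi^p=\xi^{p-1}+\dots+1$, and we give a condition for equality.

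## Introduction

Iri and Imai [8] proposed to solve a linear programming problem by applying Newton's method to a convex multiplicative penalty function. When the optimum value is known, the method takes a polynomial number of steps [7, 12]. For an unknown optimum value, Imai [6] replaces it by a lower bound and observes that the minimizer of the resulting function yields a dual feasible solution. He then improves the bound by maximizing the dual objective over all feasible affine combinations of the $p$ latest dual solutions [6, (2.7)]. He remarks that a larger $p$ gives a better bound at a higher cost, and uses $p=5$ in his experiments. How much is gained by increasing $p$ does not seem to have been asked.

In this paper we study this question for the iteration in which each update is preceded by an exact minimization. One minimization together with one update is called a *round*. We count rounds, not Newton steps, and make no claim about the version in [6] that also updates at inexact minimizers.

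For $p=1$ the iteration is Huard's method of centres [5] on the dual problem, and halving the error can take about $m$ rounds. Renegar [10] reduces $m$ to $\sqrt m$ by giving the objective a large weight. We show that remembering one more dual solution achieves the same reduction, with no change of weights.

Our main result is that further memory gains only a constant factor in the worst case, until $p$ is of order $m$. This holds whenever the number of digits required is polynomial in $m$. For example, reducing the error by a factor $\exp(m^{10})$ can take order $m^{10.5}$ rounds both for $p=2$ and for $p=\lfloor\epsilon m\rfloor$, where $\epsilon>0$ is a constant. For $p=m$ it takes at most $m$ rounds.

The closest earlier results concern methods that move along one direction at a time. Todd and Ye [13] prove an $\Omega(m^{1/3})$ bound for long-step methods; see also Sonnevend, Stoer and Zhao [11]. Deza, Nematollahi and Terlaky [2] come within logarithmic factors of $\sqrt m$ for path-following methods. Allamigeon, Benchimol, Gaubert and Joswig [1] construct central paths with exponentially many turns. These results do not cover a search in a space of dimension $p-1$ followed by exact recentring. The cubes of [2], for instance, have dimension $O(\log m)$, and a dual region of that dimension is exhausted in $O(\log m)$ rounds once $p$ exceeds its dimension.

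Our construction borrows repeated constraints from [2], and its folds are a variant of the recursion in [1]. The new ingredient is a family of constraints that controls the coefficients of every feasible combination of the remembered solutions, through Wiener's Tauberian theorem.

Finally, we determine the local order of convergence, where memory does help. That argument is based on the polynomial extrapolation of Fiacco and McCormick [3]. A related local acceleration is given in [9].

## 1. The Lower Bound Iteration with Memory $p$

For an $m\times n$ matrix $A$, consider the pair of problems

$$\text{minimize } c^{\rm T}x\quad\text{s.t. } a(x)\equiv Ax-b\ge0,\tag{P}$$

$$\text{maximize } b^{\rm T}y\quad\text{s.t. } A^{\rm T}y=c,\ y\ge0.\tag{D}$$

We make the assumptions of [6]:

(i) (P) has a strictly feasible point.

(ii) Its set of optimum solutions is nonempty, bounded, and not the whole feasible region.

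(iii) At a basic optimum solution some constraint is inactive.

Let $\hat c_0$ be the optimum value, and put $g(y)=\hat c_0-b^{\rm T}y$. For $c_0<\hat c_0$, the multiplicative penalty function

$$F(x,c_0)=(c^{\rm T}x-c_0)^{m+1}\Big/\prod_{i=1}^m a^i(x)$$

has a unique minimizer $\hat x$ among the strictly feasible points. Put

$$\mu=\frac{c^{\rm T}\hat x-c_0}{m+1},\qquad y_i(c_0)=\frac{\mu}{a^i(\hat x)}.$$

Then $y(c_0)$ is feasible to (D) and has value $c_0+\mu$ [6, Lemma 2.1 and Theorem 2.1].

**Lemma 1.1.** The point $y=y(c_0)$ satisfies

$$g(y)=\hat c_0-c_0-\mu\le m\mu,\tag{1.1}$$

$$\sum_i\xi_i/y_i=-b^{\rm T}\xi/\mu\qquad\text{whenever }A^{\rm T}\xi=0.\tag{1.2}$$

In particular, $y$ maximizes $\sum_i\log y_i$ among the feasible solutions with the same value of $g$.

Proof: The duality gap is $a(\hat x)^{\rm T}y=m\mu$, and $a(\hat x)^{\rm T}\xi=-b^{\rm T}\xi$. The last assertion follows from (1.2) by concavity. □

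Given $c_0^{(0)}<\hat c_0$, round $k=1,2,\dots$ consists of the following steps.

1° Set $y^{(k)}:=y(c_0^{(k-1)})$.

2° Let $c_0^{(k)}$ be the maximum of $b^{\rm T}y$ over all $y\ge0$ in the affine hull of $y^{(\max\{1,k-p+1\})},\dots,y^{(k)}$.

The iteration ends if $c_0^{(k)}=\hat c_0$. Write $\gamma_k=\hat c_0-c_0^{(k)}$ and $g_k=g(y^{(k)})$, and let $\mu_k$ be the parameter of $y^{(k)}$. By (1.1),

$$\gamma_k\le g_k=\gamma_{k-1}-\mu_k,\qquad g_k\le m\mu_k,\qquad \frac{\gamma_{k-1}}{m+1}\le\mu_k\le\gamma_{k-1}.\tag{1.3}$$

Let $R_p(m,L)$ be the supremum of the first $k$ with $\gamma_k\le e^{-L}\gamma_0$, taken over all problems with real data and at most $m$ constraints, and over all initial bounds.

**Theorem 1.1.** Let $m\ge2$ and $L\ge1$.

(a) $R_1(m,L)=\Theta(mL)$.

(b) For every $p\ge2$, $R_p(m,L)\le(2\sqrt m+2)\lceil L/\log2\rceil+1$.

(c) For every $D\ge1$ there is $\epsilon_D>0$ such that $R_p(m,L)\ge\epsilon_D\sqrt m\,L$ whenever $2\le p\le\epsilon_Dm$ and $L\le m^D$.

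(d) For $p\ge m$, $R_p(m,L)=\Theta(\min\{m,\sqrt m\,L\})$.

The constants in (a) and (d) are absolute.

Part (a) is the familiar behaviour of the method of centres. Section 2 proves (a), (b) and the upper estimate in (d). Sections 3 to 6 prove the rest.

## 2. Upper Estimates of the Number of Rounds

By (1.3), $\gamma_k\le\gamma_{k-1}m/(m+1)$ for every $p$. Now minimize $x\in\mathbf R$ subject to $x\ge0$ and $m-1$ copies of $0\cdot x+1\ge0$. Here $\mu_k=\gamma_{k-1}/m$, so $p=1$ gives $\gamma_k=(1-1/m)\gamma_{k-1}$. This proves (a).

**Theorem 2.1.** If $p\ge2$ and $\Gamma>0$, at most $2\sqrt m+2$ of the numbers $g_k$ lie in $[\Gamma/2,\Gamma]$.

Proof: For $k\ge2$ put $\Delta_k=g_{k-1}-g_k\ge\mu_k$, $q_i=y_i^{(k-1)}/y_i^{(k)}$ and $r_k=\max_iq_i$. Applying (1.2) at both points gives

$$\sum_i(q_i-1)=\Delta_k/\mu_k,\qquad\sum_i(1/q_i-1)=-\Delta_k/\mu_{k-1}.$$

Hence $r_k>1$, and by addition

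$$(\log r_k)^2\le\frac{(r_k-1)^2}{r_k}\le\Delta_k\Big(\frac1{\mu_k}-\frac1{\mu_{k-1}}\Big).\tag{2.1}$$

The point $y^{(k)}+(y^{(k)}-y^{(k-1)})/(r_k-1)$ is nonnegative, so it is a candidate in step 2°. Therefore

$$\Delta_{k+1}\ge\frac{\Delta_k}{r_k-1}\ge\frac{4\Delta_k}{r_k^2}.\tag{2.2}$$

Suppose that $g_j,\dots,g_{j+N-1}$ lie in $[\Gamma/2,\Gamma]$, with $N\ge3$. The corresponding $\mu_k$ are at least $\Gamma/(2m)$. The successive differences $\Delta_k$ are thus at least $\Gamma/(2m)$, and their sum is at most $\Gamma/2$. By (2.1) and the Cauchy–Schwarz inequality, the corresponding $\log r_k$ sum to at most $\sqrt m$. Multiplying the inequalities (2.2), we obtain

$$(N-2)\log4\le2\sqrt m+\log m.$$

Since $\log m\le(2/e)\sqrt m$, this gives $N\le2\sqrt m+2$. □

Part (b) follows. Next, $y^{(k+1)}$ is feasible and has value greater than $c_0^{(k)}$, so it lies outside the affine hull used in round $k$. If $p\ge m$, the dimension of that hull therefore grows in every round, and the iteration ends within $m-n+1$ rounds. Together with (b), this gives the upper estimate in (d).

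## 3. Bounding the Coefficients of a Linear Combination

The increasing odd function

$$\sigma(s)=\frac{s}{1+\sqrt{1+s^2}}$$

describes the analytic centre of an interval under a linear force. It satisfies

$$\frac{2\sigma}{1-\sigma^2}=s,\qquad s\sigma=\sqrt{1+s^2}-1,\qquad\sigma'=\frac1{\sqrt{1+s^2}\,(1+\sqrt{1+s^2})}.$$

Thus $1-|\sigma|\asymp(1+|s|)^{-1}$, $\sigma'\asymp(1+|s|)^{-2}$ and $\sigma''=O((1+|s|)^{-3})$.

For a $C^1$ function on an interval, define

$$[f]=\sup|f|+\sum_{\nu\in\mathbf Z}\ \sup_{[\nu,\nu+1]}|f'|,$$

where the suprema are restricted to the domain of $f$. Call $s_1<\dots<s_k$ *$\delta$-spaced* if $s_{j+2}-s_j\ge\delta$ for all $j$. For real numbers $\omega_j$, put

$$\omega(f)=\sum_j\omega_jf(s_j),\qquad\|\omega\|=\sup\{|\omega(f)|\mid f\in C^1[s_1,s_k],\ [f]\le1\}<\infty.$$

We use Wiener's theorem [14]: if the Fourier transform of a function in $L^1(\mathbf R)$ has no real zero, then the translates of that function span a dense subspace of $L^1(\mathbf R)$.

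**Lemma 3.1.** For $0<\delta\le1$ there is a constant $C_\delta$, independent of $k$, such that for all $\delta$-spaced points and all $\omega_j$,

$$\|\omega\|\le C_\delta\sup_{a\in\mathbf R}|\omega(\sigma(a-\cdot))|.$$

Proof: Denote the supremum by $E$. Letting $a\to\infty$ gives $|\omega(1)|\le E$. Fix smooth functions $\psi_1,\psi_2$ as follows. The function $\psi_1$ is 0 on $(-\infty,0]$ and 1 on $[\delta/4,\infty)$. The function $\psi_2$ is supported in $[-\delta/2,\delta/2]$ and equals $s$ on $[0,\delta/4]$.

Let $H_j$ be the indicator of $s>s_j$. On the given points,

$$f=f(s_1)+\sum_{j<k}(f(s_{j+1})-f(s_j))H_j.$$

If $s_{j+1}-s_j\ge\delta/4$, then $H_j=\psi_1(\cdot-s_j)$ on these points. Otherwise the neighbouring gaps exceed $3\delta/4$, and on these points

$$H_j=\psi_1(\cdot-s_{j+1})+\frac{\psi_2(\cdot-s_j)}{s_{j+1}-s_j}.$$

A unit interval meets $O(1/\delta)$ gaps. Hence $f$ agrees on the points with a combination of 1 and translates of $\psi_1,\psi_2$ whose coefficients have absolute sum at most $C'[f]$, where $C'$ depends only on $\delta$. Consequently

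$$\|\omega\|\le C'\max\Big\{E,\ \sup_{a,\iota}|\omega(\psi_\iota(\cdot-a))|\Big\}.\tag{3.1}$$

We have

$$\sigma'(s)=\int_0^\infty e^{-x\sqrt{1+s^2}}(1-e^{-x})\,dx,$$

and $e^{-x\sqrt{1+s^2}}$ is a positive mixture of Gaussians in $s$. So the Fourier transform of $\sigma'$ is positive.

Let $\psi$ be $\psi_1$ or $\psi_2$. On the whole line, a translation changes $[\cdot]$ by a factor of at most 2, so $[\psi*\kappa]\le2[\psi]\|\kappa\|_1$ for $\kappa\in L^1$. Also, $[\psi-\psi*\kappa]$ is arbitrarily small when $\kappa$ is a narrow mollifier. By Wiener's theorem, there is therefore a finite combination $\tilde\psi$ of translates of $\psi*\sigma'$, depending only on $\delta$, with $[\psi-\tilde\psi]\le1/(4C')$.

Since $\psi*\sigma'$ differs from $\psi'*\sigma$ by a constant, $|\omega(\tilde\psi(\cdot-a))|\le C''E$ for all $a$, with $C''\ge1$ depending only on $\delta$. Now (3.1) gives $\|\omega\|\le C'C''E+\|\omega\|/2$. □

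## 4. A System Which Blocks Extrapolation

Fix an integer $d\ge1$. Let $h$ be the reciprocal of an integer, let $K$ be a multiple of $1/h$, and put

$$T=hK,\qquad\eta=h/K,\qquad W=K/h,\qquad N=4K^2+1,\qquad M=2K^2/h-N.$$

Throughout sections 4 to 6, $h$ is sufficiently small in terms of $d$, and $K$ is sufficiently large in terms of $d$ and $h$. **Implied constants may depend on $d$, but not on $h$ or $K$.** Note that $KW\le M\le2KW$.

We shall assemble (D) from homogeneous linear systems. Each system has an *input* $G=(G_1,G_2)$ and a list of *coordinates*, which will be components of $y$ and may be repeated. A positive input is written $G=(\rho e^{-t},\rho e^t)$, and $t$ is its *phase*. The *centre* for $G$ is the solution maximizing the sum of the logarithms of the coordinates. If $\Phi(G)$ is the maximum, the numbers $G_\iota\,\partial\Phi/\partial G_\iota$ $(\iota=1,2)$ are the *pressures*. The *rate* of a positive quantity is the derivative of its logarithm.

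Let $t_i=i\eta$ for $|i|\le2K^2$, so that $|t_i|\le2T$. The *terminal system* is

$$\alpha_i=e^{t_i}G_1-v_i,\qquad\beta_i=e^{-t_i}G_2-v_i,\qquad z=\eta\sum_iv_i,\tag{4.1}$$

$$u_i^++u_i^-=2\zeta,\qquad\eta\sum_ie^{-t_i}u_i^+=G_1,\qquad\eta\sum_ie^{t_i}u_i^-=G_2.\tag{4.2}$$

Its coordinates are all the $\alpha_i,\beta_i,u_i^\pm$, together with $M$ copies each of $z$ and $\zeta$. The $v_i$ are free.

As the phase increases towards $t_i$, the coordinate $\alpha_i$ heads for zero and stops a linear extrapolation. The purpose of (4.2) is to prevent a combination of many centres from getting around this obstacle.

For a parameter $B>0$, write $\tau_i=t_i-t$ and $q_i=B\sinh\tau_i$. The function $\chi(\tau)=\cosh\tau/(1+K|\sinh\tau|)$ satisfies $\chi\asymp(1+K|\tau|)^{-1}+K^{-1}$. For $|t|\le3T/2$, comparison with integrals gives

$$\eta\sum_ie^{-|\tau_i|}=2+O(1/K),\qquad\eta\sum_i\chi(\tau_i)=O(h),\qquad\sum_iK^2\chi(\tau_i)^2=O(M).\tag{4.3}$$

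Considering $|\tau|\le1$ and $|\tau|>1$ separately, we also have

$$\frac{\chi(\tau)}{1+K|\sinh\tau|}=O\big((1+K|\tau|)^{-2}\big).\tag{4.4}$$

**Lemma 4.1.** For $|t|\le3T/2$, the equation

$$\sum_i\Big(B\cosh\tau_i-\sqrt{1+q_i^2}\Big)=M+N\tag{4.5}$$

has a unique solution $B(t)>0$, and $B(t)=K+O(1)$, $|B'(t)|\le2K$. With this value of $B$, the functions

$$U_\pm(t)=\eta\sum_ie^{\mp\tau_i}(1\pm\sigma(q_i))$$

satisfy $U_\pm=2+O(h)$ and $U'_\pm=O(h)$.

Proof: Let $\varphi(B,\tau)$ be the summand in (4.5). Then

$$\frac{\partial\varphi}{\partial B}\ge e^{-|\tau|},\qquad\frac{\partial\varphi}{\partial\tau}=-\frac{q}{\sqrt{1+q^2}}\,\varphi,\qquad\varphi(K,\tau)=(K+O(1))e^{-|\tau|},$$

and $\varphi>0$ for $B>1$. Since $\eta(M+N)=2K$, the assertions on $B$ follow from (4.3) and implicit differentiation.

The summand of $U_+$ differs by $O(\chi(\tau_i))$ from $2e^{-\tau_i}$ when $\tau_i>0$, and from 0 otherwise. Hence $U_+=2+O(h)$. Its partial derivative in $B$ is $O(\chi(\tau_i)/K)$, so the variation of $B$ contributes $O(h)$ to $U'_+$. The remaining part of $U_+'$ is

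$$U_+-\eta\sum_ie^{-\tau_i}\sigma'(q_i)B\cosh\tau_i.$$

Because $|e^{-\tau}-1|\le2|\sinh\tau|$, omitting the factor $e^{-\tau_i}$ changes each summand by $O(\chi(\tau_i))$. The function $\sigma'(B\sinh\tau)B\cosh\tau$ is the derivative of $\sigma(B\sinh\tau)$, and it decreases in $|\tau|$ from the value $B/2$. Its Riemann sum is therefore $2+O(\eta K+1/K)=2+O(h)$. This proves $U'_+=O(h)$. The case of $U_-$ is symmetric. □

**Lemma 4.2.** For an input with $|t|\le5T/4$, the centre of the terminal system is

$$\alpha_i=\frac{2\rho}{B(1-\sigma(q_i))},\qquad\beta_i=\frac{2\rho}{B(1+\sigma(q_i))},\qquad z=\frac{\eta M\rho}{B},\qquad B=B(t),\tag{4.6}$$

$$u_i^\pm=\zeta\big(1\pm\sigma(B(\theta)\sinh(t_i-\theta))\big),\qquad\zeta=\frac{\rho}{\sqrt{U_+(\theta)U_-(\theta)}},\tag{4.7}$$

where $\theta$ is a function of $t$ with $\theta=t+O(h)$ and $d\theta/dt=1+O(h)$.

If $G_1$ and $G_2$ vary with rates $O(1)$, then every coordinate of the centre has rate $O(K)$, the squares of these rates sum to $O(M)$, and the pressures have derivatives $O(M)$.

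Proof: The values (4.6) correspond to $v_i=(\rho/B)(\varphi(B,\tau_i)-1)$, and they satisfy (4.1) by (4.5). They also satisfy the optimality condition $1/\alpha_i+1/\beta_i=\eta M/z$. The pressures of (4.1) are

$$\sum_i\frac{e^{t_i}G_1}{\alpha_i}=\frac{B(t)U_-(t)}{2\eta},\qquad\sum_i\frac{e^{-t_i}G_2}{\beta_i}=\frac{B(t)U_+(t)}{2\eta}.$$

Define $\theta$ by $t=\theta+\frac12\log(U_-(\theta)/U_+(\theta))$. Lemma 4.1 gives the stated properties of $\theta$, and (4.7) satisfies (4.2). Put $\nu_\pm=B(\theta)e^{\pm\theta}/(2\zeta)$. By $2\sigma/(1-\sigma^2)=s$, there are numbers $\pi_i$ such that, for both signs,

$$1/u_i^\pm=\pi_i+\nu_\pm e^{\mp t_i}.$$

Multiply by $u_i^\pm$ and sum. Using $s\sigma=\sqrt{1+s^2}-1$ and (4.5) at $\theta$, we get $2N=2\zeta\sum\pi_i+M+2N$. This is the remaining optimality condition $M/\zeta=-2\sum\pi_i$. The pressures of (4.2) are $B(\theta)U_\pm(\theta)/(2\eta)$.

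Finally, the derivative of $\log(1\pm\sigma(q_i))$ in $t$ is $O(K\chi(\tau_i))$. The last assertions now follow from (4.3), Lemma 4.1 and $K/\eta\le M$. □

**Lemma 4.3.** Take $k$ centres with phases in $[-5T/4,5T/4]$ such that the numbers $s_j=K\theta_j$ are increasing and $\delta$-spaced. Let a star denote the last centre, and let a bar denote a linear combination of the centres with real coefficients $w_j$. Suppose that all coordinates of this combination are nonnegative and that $\bar G\le2G^*$. Put $\omega_j=w_j\zeta_j$. If $h$ is sufficiently small in terms of $\delta$, then

$$\|\omega\|=O_\delta(\rho^*),\qquad\frac{\bar G_1}{G_1^*}\ge\frac{\bar G_2}{G_2^*}-O_\delta(1/K).$$

Proof: By (4.1), $\bar v_i\le2\rho^*e^{-|t_i-t^*|}$. By (4.2), $\bar G\ge0$ and

$$2\bar\zeta\,\eta\sum_ie^{-|t_i-t^*|}\le e^{t^*}\bar G_1+e^{-t^*}\bar G_2\le4\rho^*.$$

Thus $\bar z$ and $\bar\zeta$ are $O(\rho^*)$.

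Regard $\sigma_i=\sigma(B(\theta)\sinh(t_i-\theta))$ as a function of $s=K\theta$. The inequalities $\bar u_i^\pm\ge0$ say that

$$|\omega(\sigma_i)|\le\omega(1)=\bar\zeta.$$

Put $x=Kt_i-s$. For $|x|\le\sqrt K$, the argument of $\sigma$ in $\sigma_i$ is $x(1+O(1/K))$, and its derivative in $s$ is $-1+O(K^{-1/2})$. For $|x|>\sqrt K$, both $\sigma_i$ and $\sigma(x)$ are within $O(K^{-1/2})$ of the sign of $x$, and by (4.4) both have derivative $O(x^{-2})$. Hence

$$[\sigma_i-\sigma(Kt_i-\cdot)]=O(K^{-1/2}).$$

The numbers $Kt_i$ have spacing $h$. So for $|a|\le2KT$, the function $\sigma(a-\cdot)$ is within $O(h)$ of some $\sigma_i$ in the norm $[\cdot]$ on $[s_1,s_k]$. For $|a|>2KT$ it is within $O(h)$ of $\pm1$. Lemma 3.1 gives

$$\|\omega\|\le C_\delta\big(\bar\zeta+O(h)\|\omega\|\big),$$

and the first assertion follows.

Choose $i$ with $t^*\le t_i\le t^*+\eta$. By (4.6), at every centre

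$$\beta_i=\frac z{\eta M}+\frac{\zeta f}K,\qquad f=\frac{K\sqrt{U_+(\theta)U_-(\theta)}}{B(t)}\cdot\frac{1-\sigma(q_i)}{1+\sigma(q_i)}.$$

For $s\le s_k$ we have $q_i\ge0$. Lemma 4.1 and (4.4) then give $f=O(1)$ and $df/ds=O((1+s_k-s)^{-2})$, so $[f]=O(1)$. Since $\eta M\ge K$,

$$\bar\beta_i=\bar z/(\eta M)+\omega(f)/K=O_\delta(\rho^*/K).$$

Now $\bar\alpha_i\ge0$ means $e^{t_i}\bar G_1\ge e^{-t_i}\bar G_2-\bar\beta_i$. Division by $\rho^*$ gives the second assertion. □

The terminal system is unchanged, up to renaming its coordinates, when $G_1$ and $G_2$ are interchanged.

## 5. Reusing the System by Folding

The terminal system covers a range of phases of length only $O(\sqrt m)$. We now make the phase sweep back and forth over that range many times.

A *fold* with spacing $S\ge T$ and input $G$ has variables $v_0,\dots,v_K$. Its *output* is

$$G'=\Big(\sum_{l\text{ even}}v_l,\ \ e^S\sum_{l\text{ odd}}v_l\Big).$$

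Its coordinates are $W$ copies of each of

$$v_l,\qquad e^{lS}G_1-v_l,\qquad e^{-lS}G_2-v_l\qquad(l=0,\dots,K),$$

and $M$ copies of each of $G'_1$ and $G'_2$. We call $e^{lS}G_1$ and $e^{-lS}G_2$ the *caps* of $v_l$. The smaller and the larger cap are $\kappa_l^\mp=\rho e^{\mp|t-lS|}$.

Put $S_j=K^{d-j}T$ for $0\le j\le d$. A *tower* with input $G^{(0)}$ consists of $d$ folds and a terminal system. The $j$th fold has spacing $S_j$, input $G^{(j-1)}$ and output $G^{(j)}$. The terminal system has input $G^{(d)}$. Let $t^{(j)}$ be the phase of $G^{(j)}$.

**Our problem (D) consists of two towers, with inputs $(g,1)$ and $(g,e^T)$. All coordinates are required to be nonnegative, and $g$ is minimized.**

The vectors of coordinates form an affine subspace of $\mathbf R^m$, with $m\asymp M$. Both $g$ and the constant 1 are sums of two coordinates. So $g\ge0$ on the feasible region, and the subspace misses the origin. The value $g=0$ is attained by setting all variables to zero.

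For each $g>0$ there is a solution with positive coordinates: take every $v$ equal to half its smaller upper limit, and take $u_i^+$ and $u_i^-$ independent of $i$. The feasible solutions with $g$ below a given value form a bounded set.

Write the subspace as $A^{\rm T}y=c$ with $A$ of full column rank, and write $b^{\rm T}y=-g$. By duality, the corresponding (P) is strictly feasible and has a nonempty bounded optimum set. Moreover $c\ne0$, and $b$ is not in the range of $A$ because $g$ is not constant. Thus (i)–(iii) hold, $\hat c_0=0$, and $g$ has the same meaning as in section 1.

Let $Y(g)$ maximize $\sum\log y_i$ for a given $g>0$. It depends smoothly on $g$, and every $y(c_0)$ is of this form by Lemma 1.1. Apply (1.2) to the direction that increases $g$ and fixes all other variables. This gives $g/\mu\ge W$, so

$$\mu\le g/K.\tag{5.1}$$

Put $\lambda=-\frac12\log g$. The input phases of the two towers are $\lambda$ and $\lambda+T/2$. In the rest of this section we work at $Y(g)$ with $0\le\lambda\le S_0-T$, and derivatives are taken with respect to $\log g$.

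For $1\le j\le d$, let $P_1^{(j)},P_2^{(j)}$ be the pressures of the subsystem formed by the copies of $G^{(j)}$ and everything after them in the tower. By homogeneity, their sum is the number of its coordinates. An increase of an input can always be absorbed without decreasing any coordinate; in (4.2), raise all $u_i^+$, or all $u_i^-$, equally. Taking the $M$ copies into account, we obtain

$$M\le P_\iota^{(j)}\le m.$$

In a fold, let $V$ be the sum of the variables of the same parity as $v_l$, and let $P$ be the pressure of the corresponding output. Optimality in $v_l$ reads

$$\frac PV+\frac W{v_l}=\frac W{\kappa_l^--v_l}+\frac W{\kappa_l^+-v_l}.\tag{5.2}$$

**Lemma 5.1.** In every fold $v_l/(\kappa_l^+-v_l)=O(K)$. Within each parity class,

$$\sum_l(\kappa_l^--v_l)\le5V/K,\qquad V\asymp\max_l\kappa_l^-.$$

Furthermore, $t^{(j)}=\operatorname{dist}(t^{(0)},2S_j\mathbf Z)+O(1)$ for $0\le j\le d$.

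Proof: From (5.2) we get $v_l/(\kappa_l^+-v_l)\le(P+W)/W=O(K)$ and $\kappa_l^--v_l\le2WV/P\le2V/K$. In a parity class, all but the two largest $\kappa^-_l$ sum to $O(e^{-2S})$ times the largest. This gives the displayed estimates.

The output phase is therefore $\frac12(S-d_{\rm odd}+d_{\rm even})+O(1)$, where $d_{\rm odd}$ and $d_{\rm even}$ are the distances from the input phase $t$ to the points $lS$ of the respective parity. When $t$ is within $O(1)$ of $[0,KS]$, this equals $\operatorname{dist}(t,2S\mathbf Z)+O(1)$. The last assertion follows by induction. □

In particular, Lemma 4.2 applies to both terminal systems.

**Lemma 5.2.** Every coordinate of $Y(g)$ has rate $O(K)$, and every $G_\iota^{(j)}$ has rate $O(1)$.

Proof: Differentiating the optimality condition gives $\sum_i\xi_i\dot Y_i/Y_i^2=0$ for every direction $\xi$ of the affine subspace that fixes $g$. Thus $\dot Y$ minimizes the sum of the squared rates among all directions in which $g$ has rate 1.

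Consider the following competing direction. In each fold, give $v_l$ the rate of its smaller cap, and let each terminal system follow its centre. Then all $G_\iota^{(j)}$, $v_l$ and $\kappa_l^--v_l$ have rates in $[0,1]$. The absolute rate of $\kappa_l^+-v_l$ is at most $1+2v_l/(\kappa_l^+-v_l)$. This is $O(K)$, and it is at most 3 for all but one $l$ in each fold. By Lemma 4.2, the sum of the squared rates is $O(M+WK^2)=O(WK^2)$.

Every coordinate of a fold occurs at least $W$ times, so its actual rate is $O(K)$. Write $v_l=\kappa_l^--(\kappa_l^--v_l)$, keeping the choice of the smaller cap fixed. By Lemma 5.1, if the inputs of a fold have rates $O(1)$, then

$$|\dot V|\le O(V)+(5V/K)\,O(K)=O(V).$$

So all $G_\iota^{(j)}$ have rates $O(1)$, and Lemma 4.2 covers the terminal coordinates. □

**Lemma 5.3.** Let $J\subset[0,S_0-T]$ be an interval of values of $\lambda$ on which a given tower has $\operatorname{dist}(t^{(0)},T\mathbf Z)\ge T/10$. After possibly interchanging the components of $G=G^{(d)}$, there are $C_1,C_2>0$, constant on $J$, such that

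$$G_1=C_1g(1+\varepsilon_1),\qquad G_2=C_2(1+\varepsilon_2),\tag{5.3}$$

where $\varepsilon_1,\varepsilon_2$ and their derivatives are $O(1/K)$. If a star denotes $Y(g^*)$ at a point of $J$, then every feasible solution $\bar y$ with $\bar g\le g^*$ satisfies

$$\bar G_1/G_1^*\le\bar g/g^*+O(1/K),\qquad\bar G_2/G_2^*\le1+O(1/K).\tag{5.4}$$

Proof: Consider one fold. By Lemma 5.1, its input phase stays at distance at least $T/20$ from $T\mathbf Z$. It therefore stays in a fixed interval $(l_0S,(l_0+1)S)$ with $0\le l_0<K$. The smaller cap is a multiple of the first input for $l\le l_0$, and of the second input for $l>l_0$. Call $l_0$ and $l_0+1$ *dominant*. By Lemma 5.1,

$$\frac{v_l}{\kappa_l^+-v_l}=O(e^{-T/10})\ \text{ for all }l,\qquad\frac{v_l}V\le\frac{\kappa_l^-}V=O(e^{-T/10})\ \text{ for nondominant }l.\tag{5.5}$$

For $j\ge2$, the envelope theorem gives the pressures at the input of the $j$th fold:

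$$P_1^{(j-1)}=M+W\sum_l\frac{e^{lS_j}G^{(j-1)}_1}{e^{lS_j}G^{(j-1)}_1-v_l},\tag{5.6}$$

and similarly for $P_2^{(j-1)}$. By (5.6) and Lemmas 4.2 and 5.2, all pressures have rates $O(K)$. So do the ratios in (5.5).

Write $\doteq$ for equality up to a term whose value and derivative are $O(K^{-2})$. Since $T=hK$, the factor $e^{-T/10}$ absorbs every fixed power of $K$. Multiplying (5.2) by $v_l$ and using (5.5), we find

$$\frac{W\kappa_l^+}{\kappa_l^+-v_l}\doteq W,\qquad\frac{W\kappa_l^-}{\kappa_l^--v_l}\doteq\begin{cases}P+2W&(l\text{ dominant}),\\2W&(\text{otherwise}).\end{cases}\tag{5.7}$$

By (5.6) and (5.7), each input pressure is $\doteq$ a constant plus one output pressure. The $P_\iota^{(d)}$ have derivatives $O(M)$ by Lemmas 4.2 and 5.2, and hence so do all the $P_\iota^{(j)}$.

For dominant $l$, (5.5) and (5.7) give

$$\frac V{\kappa_l^-}\doteq1-\frac W{P+2W}.$$

The last fraction and its derivative are $O(1/K)$. Thus, up to factors of the kind in (5.3), the two outputs are constant multiples of the two inputs in some order. Composing the $d$ folds proves (5.3).

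For (5.4), suppose that the inputs of a fold at $\bar y$ are at most $Q_1$ and $Q_2$ times their starred values, where $Q_1,Q_2\le2$. Then $\bar v_l\le Q_1\kappa_l^{-*}$ for $l\le l_0$, and $\bar v_l\le Q_2\kappa_l^{-*}$ for $l>l_0$. By Lemma 5.1 and (5.5), the corresponding outputs are at most $Q_1+O(1/K)$ and $Q_2+O(1/K)$ times their starred values. Start with $(Q_1,Q_2)=(\bar g/g^*,1)$ and apply this $d$ times. □

## 6. The Lower Estimate of the Number of Rounds

**Theorem 6.1.** For every $d\ge1$ there are $h>0$ and $\epsilon>0$ with the following property. For every sufficiently large multiple $K$ of $1/h$, the problem of section 5 has at most $K^2/\epsilon$ constraints, and the iteration with $c_0^{(0)}=-1$ and any $p\ge2$ satisfies

$$\gamma_k\ge e^{-k/(\epsilon K)}\gamma_0\qquad\text{whenever }k\le\epsilon K^{d+2}\text{ and }\min\{k,p\}\le\epsilon K^2.$$

Proof: The numbers $\lambda_k=-\frac12\log g_k$ increase, and $0\le\lambda_1\le1/K$ by (1.3) and (5.1).

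*Spacing of the iterates.* Suppose that $\lambda_k\le S_0-T$ and $x=\lambda_k-\lambda_{k-1}\le1/K$. Lemma 5.2 gives $r_k-1=O(Kx)$, while $\Delta_k\ge2xg_k$. By (2.2), $\Delta_{k+1}=\Omega(g_k/K)$, so $\lambda_{k+1}-\lambda_k=\Omega(1/K)$. Hence the numbers $K\lambda_k$ with $\lambda_k\le S_0-T$ are $2\delta$-spaced, where $\delta\in(0,1]$ depends only on $d$.

Since $\delta$ does not depend on $h$, we may now fix $h$ so small that Lemma 4.3 applies with this $\delta$.

*Progress in one round.* Suppose that $\lambda_k\le S_0-T$, and that the values $\lambda_j$ remembered in round $k$ span an interval $J$ of length at most $T/4$. The input phases of the two towers differ by $T/2$, so one of the towers satisfies the hypothesis of Lemma 5.3 on $J$. We work in that tower. By the symmetry of the terminal system, we may assume that (5.3) holds without an interchange.

Let $\bar y=\sum w_jy^{(j)}$, with $\sum w_j=1$, be the point found in step 2°, and let a star denote $y^{(k)}$. Then $\bar g=\gamma_k\le g_k$, and (5.4) gives $\bar G\le2G^*$. By (5.3) and Lemma 4.2, $d\theta/d\lambda=1+O(h)$ on $J$. The numbers $s_j=K\theta_j$ are therefore increasing and $\delta$-spaced. Lemma 4.3 and (5.4) yield $\|\omega\|=O(\rho^*)$ and

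$$\frac{\gamma_k}{g_k}\ge\frac{\bar G_2}{G_2^*}-O(1/K).\tag{6.1}$$

By (5.3), $\bar G_2=C_2(1+\omega(f))$ with $f=\varepsilon_2/\zeta$. On $J$ we have $\zeta\asymp\rho^*e^{\lambda_k-\lambda}$, and $\zeta$ has rate $O(1)$. Hence

$$|f|+K\Big|\frac{df}{ds}\Big|=O\Big(\frac{e^{-(s_k-s)/(2K)}}{K\rho^*}\Big).$$

It follows that $[f]=O(1/(K\rho^*))$, and so $\bar G_2/G_2^*=1+O(1/K)$. Now (6.1) gives $\gamma_k\ge(1-O(1/K))g_k>0$. By (1.3) and (5.1), $g_{k+1}\ge\gamma_k/(1+1/K)$. Thus

$$\lambda_{k+1}-\lambda_k\le C/K\tag{6.2}$$

for a constant $C\ge1$ depending only on $d$.

*Induction.* Let $k\le K(S_0-T)/C$ and $\min\{k,p\}\le KT/(4C)$. If (6.2) holds in all earlier rounds, then $\lambda_k\le Ck/K\le S_0-T$, and the remembered values span at most $T/4$. So (6.2) holds in round $k$ as well. Consequently

$$\gamma_k\ge g_{k+1}\ge e^{-2C(k+1)/K}\ge e^{-4Ck/K}.$$

Since $\gamma_0=1$, $KT=hK^2$, $KS_0=hK^{d+2}$ and $m=O(K^2/h)$, the theorem follows. □

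Proof of Theorem 1.1 (c) and (d): For large $m$, choose the largest admissible $K$ with $K^2/\epsilon\le m$. Then $K\asymp\sqrt m$, with constants depending on $d$.

If $p\le\epsilon K^2$, Theorem 6.1 gives $R_p(m,L)\ge\epsilon\min\{KL,K^{d+2}\}$. Taking $d\ge2D$ proves (c).

For every $p\ge2$, the same theorem with $d=1$ gives $R_p(m,L)\ge\epsilon\min\{KL,K^2\}$. This is the lower estimate in (d). Bounded values of $m$ are covered by $R_p\ge1$ after decreasing the constants. □

## 7. The Order of Convergence

In this section the problem and $p\ge2$ are fixed, and constants may depend on both. The point $y(c_0)$ is the point $y_\mu$ of the dual central path, on which $y_ia^i(x)=\mu$ for all $i$. For a strictly feasible primal-dual pair, degenerate or not, the central path extends analytically to $\mu=0$ [4]. Write

$$y_\mu=\hat y+\mu\xi_1+\mu^2\xi_2+\cdots,$$

where $\hat y$ is optimum. Let $\phi_p$ be the positive root of $\xi^p=\xi^{p-1}+\dots+1$.

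**Theorem 7.1.** If the iteration does not end, then

$$\gamma_k=O(\gamma_{k-1}\cdots\gamma_{k-p}),\qquad\log(1/\gamma_k)=\Omega(\phi_p^{\,k})\qquad(k\to\infty).$$

Suppose that (D) has a unique optimum solution, that $\xi_1,\dots,\xi_p$ are linearly independent, and that $\gamma_0$ is sufficiently small. Then the iteration does not end, and both estimates hold with $\Theta$.

Proof: By (1.3), $\mu_k\asymp\gamma_{k-1}\to0$. Let $\Pi$ be the product of the remembered $\mu_j$, which are distinct. Polynomial extrapolation to $\mu=0$ gives a point $\tilde y=\hat y+O(\Pi)$ of the affine hull.

The primal path is bounded near $\mu=0$, so every component of $y^{(k)}$ is $\Omega(\mu_k)$. Take $w=C\Pi/\mu_k$ with $C$ large. For large $k$ we have $w\le1$, and the point $(1-w)\tilde y+wy^{(k)}$ is nonnegative. Its value of $g$ is $O(\Pi)$. Hence $\gamma_k=O(\Pi)$.

Under the additional hypotheses, $g(y)=\Omega(\|y-\hat y\|)$ on the feasible polyhedron. Let $q\le p$ be the number of remembered points. Choose a linear map $Q$ sending $\xi_1,\dots,\xi_q$ to the unit vectors of $\mathbf R^q$. The analytic function $f(\mu)=Q(y_\mu-\hat y)/\mu$ has components $f_i=\mu^{i-1}+O(\mu^q)$.

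Consider the equations $v^{\rm T}f(\mu_j)=1/\mu_j$ for $v\in\mathbf R^q$, and pass to divided differences of orders $0,\dots,q-1$. When the $\mu_j$ are small, the matrix is close to the identity, and the right-hand sides are at most $1/\Pi$ in absolute value. So there is a solution $v=O(1/\Pi)$. Every $y$ in the affine hull satisfies $v^{\rm T}Q(y-\hat y)=1$, and therefore $\|y-\hat y\|=\Omega(\Pi)$. Hence $\gamma_k=\Omega(\Pi)>0$.

Taking logarithms and comparing with the recurrence $x_k=x_{k-1}+\dots+x_{k-p}$ gives the assertions on $\log(1/\gamma_k)$. □

The hypotheses on the problem hold, for example, when $x\in\mathbf R$ is minimized subject to $x+i\ge0$ for $i=0,\dots,p$. Indeed, $x=\mu+O(\mu^2)$ on the path, and the linear combinations of $y_i=\mu/(x+i)$, $1\le i\le p$, vanish at $\mu=0$ to each of the orders $1,\dots,p$.

The order is $\phi_2=1.618\ldots$ for two dual solutions and $\phi_5=1.965\ldots$ for the choice made in [6], and $\phi_p$ tends to 2 as $p$ grows.

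Theorem 1.1 leaves two ranges open. It does not locate the transition between $p=\epsilon_Dm$ and $p=m$ when $L$ is much larger than $\sqrt m$. It also does not decide whether $\sqrt m\,L$ remains the exact order when $L$ grows faster than every power of $m$.

## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M.: Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol.2 (2018), 140–178.

[2] Deza, A., Nematollahi, E., and Terlaky, T.: How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds. *Mathematical Programming*, Vol.113 (2008), 1–14.

[3] Fiacco, A. V., and McCormick, G. P.: *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, New York, 1968.

[4] Halická, M.: Analytical Properties of the Central Path at Boundary Point in Linear Programming. *Mathematical Programming*, Vol.84 (1999), 335–355.

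[5] Huard, P.: Resolution of Mathematical Programming with Nonlinear Constraints by the Method of Centres. *Nonlinear Programming* (J. Abadie, ed.), North-Holland, 1967, pp.207–219.

[6] Imai, H.: Extensions of the Multiplicative Penalty Function Method for Linear Programming. *Journal of the Operations Research Society of Japan*, Vol.30, No.2 (1987).

[7] Iri, M.: A Proof of the Polynomiality of the Iri-Imai Method. *Journal of Complexity*, Vol.9 (1993), 269–290.

[8] Iri, M., and Imai, H.: A Multiplicative Barrier Function Method for Linear Programming. *Algorithmica*, Vol.1 (1986), 455–482.

[9] Kovačević-Vujčić, V. V.: Improving the Rate of Convergence of Interior Point Methods for Linear Programming. *Mathematical Programming*, Vol.52 (1991), 467–479.

[10] Renegar, J.: A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming. *Mathematical Programming*, Vol.40 (1988), 59–93.

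[11] Sonnevend, G., Stoer, J., and Zhao, G.: On the Complexity of Following the Central Path of Linear Programs by Linear Extrapolation II. *Mathematical Programming*, Vol.52 (1991), 527–553.

[12] Sturm, J. F., and Zhang, S.: New Complexity Results for the Iri-Imai Method. *Annals of Operations Research*, Vol.62 (1996), 539–564.

[13] Todd, M. J., and Ye, Y.: A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms. *Annals of Operations Research*, Vol.62 (1996), 233–252.

[14] Wiener, N.: Tauberian Theorems. *Annals of Mathematics*, Vol.33 (1932), 1–100.
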